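# Pointwise optimality conditions and a sharp smoothing rate for spatially sparse optimization in fractional order Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spatially sparse optimization problem of Lentz and Wachsmuth, in which a control $u\in L^2(I\times\Omega)$ is dominated by a function $w\in H^s(\Omega)$ that is penalized by the $L^p$-pseudo-norm, $0<p<1$. We show that local solutions satisfy a Harnack inequality and that the multiplier of the pseudo-norm is an explicit integrable function. For the iterative scheme of these authors, weak convergence of the whole sequence implies strong convergence, and the limit then satisfies their optimality condition with equality. The scheme also enforces the Harnack inequality if and only if the series with terms $\epsilon_k^{(1-p)/s}/\log\log(1/\epsilon_k)$ diverges, where $\epsilon_k$ are the smoothing parameters. If the series of squares diverges, a strong limit point satisfying all these conditions exists without any convergence assumption.

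**AMS classification.** 49K30, 49M20, 35R11, 35R35

## 1. Introduction

This paper deals with first-order conditions for spatially sparse optimization problems, and with the question of which of them a reweighting scheme can reach. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $I=(0,T)$ and $U=L^2(I\times\Omega)$. Let $W$ be a Sobolev space of order $s\in(0,1)$ on $\Omega$. Lentz and Wachsmuth [11] introduced the problem
$$
\min_{(u,w)\in K}\ \Phi_0(u,w):=f(u)+\frac\alpha2\|u\|_U^2+\frac\beta2\|w\|_W^2+\gamma\int_\Omega w^p\,dx,\tag{1.1}
$$
where $\alpha,\beta,\gamma>0$, $p\in(0,1)$, and
$$
K:=\{(u,w)\in U\times W:\ |u(t,x)|\le w(x)\text{ a.e.}\}.
$$
The last term of $\Phi_0$ favours functions $w$ with small support, and $u$ vanishes at all times outside this support.

By [11, Theorem 4.9], a local solution $(\bar u,\bar w)$ admits multipliers $\bar\lambda\in W^*$ and $\bar\mu^1,\bar\mu^2\in U$ such that, for all $(v,z)\in U\times W$,
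$$
\begin{gathered}
(f'(\bar u)+\alpha\bar u,v)_U+\beta(\bar w,z)_W+\gamma\langle\bar\lambda,z\rangle+(\bar\mu^1,z-v)_U+(\bar\mu^2,z+v)_U=0,\\
\bar\mu^1,\bar\mu^2\le0,\qquad(\bar\mu^1,\bar w-\bar u)_U=(\bar\mu^2,\bar w+\bar u)_U=0,
\end{gathered}\tag{1.3}
$$
$$
\langle\bar\lambda,\bar w\rangle=p\int_\Omega\bar w^p\,dx.\tag{1.4}
$$
Moreover, $\bar\lambda$ is a measure [11, Theorem 4.13]. The same paper proposes a scheme with smoothing parameters $\epsilon_k\searrow0$. If $f'$ is completely continuous, its weak limit points satisfy (1.3), and (1.4) with "$\ge$" in place of equality [11, Theorem 5.13]. Strong convergence in $W$ and equality in (1.4) are not obtained there.

We strengthen both theorems. Set
$$
\sigma:=\frac{2s}{2-p},\qquad \Lambda:=\Big(\frac{\gamma p}\beta\Big)^{\frac1{2-p}},\qquad \nu(\epsilon):=\frac{\epsilon^{(1-p)/s}}{\log\log(\mathrm e^{\mathrm e}+1/\epsilon)} .
$$
Our main results are the following.

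- **Local solutions (Theorem 4.6).** On balls $B=B_r(x)$ that are small relative to their distance from $\partial\Omega$,
$$
\frac1{|B|}\int_B\bar w\,dx\le C_H\big(\operatorname*{ess\,inf}_B\bar w+\Lambda r^\sigma\big),\qquad C_H=C_H(d,s,p).\tag{1.5}
$$
The multiplier $\bar\lambda$ belongs to $L^1(\Omega)$ and is given by a formula on all of $\Omega$.
- **Arbitrary smoothing (Theorem 5.6(i)).** If the iterates $w_k$ converge weakly, they converge strongly, and (1.4) holds with equality.
- **The exact smoothing rate (Theorem 6.2).** The limit of $(w_k)$, or the infimum of its limit points if there are several, satisfies (1.5) for all data if and only if $\sum_k\nu(\epsilon_k)=\infty$. If the series converges, there is a linear $f$ for which no limit point is a local solution.
- **No convergence assumption (Theorem 5.6(iii), (iv)).** If $\sum_k\nu(\epsilon_k)^2=\infty$, some strong limit point satisfies all conditions of Theorem 4.6. If $\nu(\epsilon_k)\ge ck^{-1/2}$, this holds for every limit point along a set of indices of density one.

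For $\epsilon_k=(k+1)^{-\theta}$, the exact condition reads $\theta\le s/(1-p)$. Every geometric sequence violates it. We also weaken the complete continuity of $f'$, so that the tracking functionals in the experiments of [11] are covered. We do not prove (1.4) for every limit point of a non-convergent sequence of iterates.

Let us explain what is behind these statements. The system (1.3)–(1.4) expresses only stationarity in $u$ and along the ray through $(\bar u,\bar w)$. It does not test whether the support of $\bar w$ should be larger, whereas (1.5) does. Strong convergence could fail if the iterates nearly vanished on finer and finer sets, as in the perforated domains of [6]. We rule this out by constructing functions that stay below the later iterates. Finally, $\nu(\epsilon)$ is, up to constants, the average distance per iteration by which both our lower and our upper barriers advance.

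We now turn to related work. The smoothing and the reweighting go back to Ito and Kunisch [9]. Antil and Wachsmuth [3] treat the unconstrained fractional problem, with the same gap between equality and inequality. Their Remark 5.6 localizes (1.4), which is a weak form of our formula for $\bar\lambda$ on $\{\bar w>0\}$. For that problem, Lentz [10] writes $\bar\lambda$ as the product of $\bar w$ and a capacitary measure. A trust-region method with the same smoothing is analysed in [2], and a related iteration for the convex $p$-Poisson problem in [7].

The last two terms of (1.1) form a fractional Alt–Phillips energy [1]. For minimizers of such energies, growth of order $r^\sigma$ is known from Phillips [13] for $s=1$ and from Yang [15] in the fractional case. Uniform estimates for a smoothed problem corresponding to $p=0$ are proved in [12]. Inequality (1.5) is of this type, but we need it for iterates, which neither minimize the energy nor solve its Euler–Lagrange equation. Treating the nonlocal interaction as a source term is a known device [5, 14]. The one-sided minimization in Lemma 3.2 resembles the shape subsolutions of [4], and our barriers rest on a formula of Dyda [8].

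Section 2 collects properties of the spaces. In Section 3 we prove a Harnack inequality for reweighted sequences. It is applied to local solutions in Section 4 and to the iterative scheme in Section 5. Section 6 establishes the exact smoothing rate.

### Notation

Inequalities between functions hold almost everywhere. We write $w_+=\max(w,0)$, $[w]_B$ for the mean of $w$ over $B$, and $\inf_B$ for the essential infimum. Further, $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, and $\varrho_r$ is a standard mollifier of radius $r$. We abbreviate
$$
\omega:=\frac{1-p}s,\qquad N(\epsilon):=\log\log(\mathrm e^{\mathrm e}+1/\epsilon),\qquad a_\epsilon(t):=\max(\epsilon,t)^{p-2}.
$$
Thus $N\ge1$ is decreasing and $\nu(\epsilon)=\epsilon^\omega/N(\epsilon)$ is increasing. In Sections 2 and 3, the generic positive constants $c,C$ depend only on $d,s,p$.

## 2. Fractional Sobolev spaces

Let $J_0(x,y)=c_{d,s}|x-y|^{-d-2s}$ be the kernel of $(-\Delta)^s$. We take $W\in\{H_0^s(\Omega),\tilde H^s(\Omega),\mathbb H^s(\Omega)\}$ with the inner products of [11, Section 2]. This includes $H^s(\Omega)$ for $s\le\frac12$, the range in which it has the density property required in [11, Lemma 2.3]. Each inner product has the form
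$$
(w,z)_W=\frac12\int_\Omega\int_\Omega(w(x)-w(y))(z(x)-z(y))J(x,y)\,dy\,dx+\int_\Omega\kappa wz\,dx.\tag{2.1}
$$
Extend $J$ by zero outside $\Omega\times\Omega$ and put $E:=J_0-J$. The coefficients on $\Omega$ are as follows.

- For $H_0^s(\Omega)$, $J=J_0$ and $\kappa=1$.
- For $\tilde H^s(\Omega)$, $J=J_0$ and $\kappa=1+\int_{\mathbb R^d}E(\cdot,y)\,dy$.
- For the spectral space $\mathbb H^s(\Omega)$, $J=\frac s{\Gamma(1-s)}\int_0^\infty\mathcal G^\Omega_t\,t^{-1-s}dt$ and $\kappa=\int_{\mathbb R^d}E(\cdot,y)\,dy$, where $\mathcal G_t^\Omega$ is the Dirichlet heat kernel.

We use some standard facts without further mention. The embedding $W\hookrightarrow L^2(\Omega)$ is compact, and $C_c^\infty(\Omega)$ is dense in $W$. On functions supported in a fixed compact subset of $\Omega$, the spaces $W$ and $H^s(\mathbb R^d)$ agree, with equivalent norms. Truncations, maxima and minima map bounded subsets of $W$ to bounded subsets of $W$. For $t\ge0$ we have $(w,(w-t)_+)_W\ge\|(w-t)_+\|_W^2$.

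**Lemma 2.1.** *There is $C_0=C_0(d,s,\Omega)$ such that, for $x\in\Omega$ and $y\in\mathbb R^d$,*
$$
0\le E(x,y)\le C_0\delta(x)^{-d-2s},\qquad 1+\kappa(x)+\int_{\mathbb R^d}E(x,y)\,dy\le C_0\delta(x)^{-2s}.
$$

*Proof.* The first estimate needs an argument only in the spectral case with $y\in\Omega$. The kernel $J_0$ is given by the same formula as $J$, with the Gaussian kernel $\mathcal G_t$. The difference $\mathcal G_t(x,\cdot)-\mathcal G_t^\Omega(x,\cdot)$ solves the heat equation in $\Omega$ with zero initial data. Its boundary values lie between $0$ and $C\delta(x)^{-d}\min(1,t\delta(x)^{-2})$, which is nondecreasing in $t$. By the maximum principle the same bounds hold in $\Omega$, and integration in $t$ gives the first estimate. The second follows by integrating $\min(J_0,C\delta(x)^{-d-2s})$ in $y$, since $\delta$ is bounded. ∎

**Definition 2.2.** Fix $\vartheta>0$ with $C_0\vartheta^{2s}\le1$ and $C_0\vartheta^{d+2s}\le2^{-d-2s-1}c_{d,s}$. A ball $B_R\subset\Omega$ is *interior* if $R\le\vartheta\operatorname{dist}(B_R,\partial\Omega)$. A ball $B_r(x)$ is *admissible* if $B_{5r}(x)$ is interior. We say that a function satisfies (1.5) if it does so on all admissible balls.

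Balls contained in an interior ball are interior. On an interior ball $B_R$, Lemma 2.1 gives
$$
J\ge\tfrac12J_0\ge cR^{-d-2s}\ \text{ on }B_R\times B_R,\qquad 1+\kappa+\int_{\mathbb R^d}E(\cdot,y)\,dy\le R^{-2s}\ \text{ on }B_R.\tag{2.2}
$$
Define
$$
A\phi:=(-\Delta)^s\phi+\Big(\kappa-\int_{\mathbb R^d}E(\cdot,y)\,dy\Big)\phi+\int_\Omega E(\cdot,y)\phi(y)\,dy.\tag{2.3}
$$
Then $(\phi,z)_W=\int_\Omega zA\phi\,dx$ for $\phi\in C_c^\infty(\Omega)$ and $z\in W$. To see this, restrict (2.1) to $|x-y|>\eta$, use symmetry, and let $\eta\to0$. If $\phi\ge0$ vanishes outside an interior ball $B_R$, then (2.2) yields
$$
A\phi\le(-\Delta)^s\phi+R^{-2s}\|\phi\|_\infty\quad\text{on }B_R.\tag{2.4}
$$

**Lemma 2.3.** *Let $B_R=B_R(y)$ be interior, $\tau:=(1-|\cdot-y|^2/R^2)_+$, and $q\in\{s,s+sp\}$.*

*(i) We have $\tau^q\in W$ and $(\tau^q,z)_W=\int_\Omega zA\tau^q\,dx$ for bounded $z\in W$. The distribution $(-\Delta)^s\tau^q$ is a function of modulus at most $CR^{-s}\operatorname{dist}(\cdot,\partial B_R)^{-s}$.*

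*(ii) The function $(-\Delta)^s\tau^s$ is a positive constant on $B_R$.*

*(iii) The function $\Theta_R:=\tau^s+\tau^{s+sp}$ satisfies $A\Theta_R\le R^{-2s}(C_1-c_1\Theta_R^{p-1})$ on $B_R$, with $C_1,c_1>0$ depending only on $d,s,p$.*

*Proof.* For the computations with $(-\Delta)^s$ we scale to $R=1$, $y=0$. Let $D$ be the distance to the unit sphere. We have $\tau^q\in C^{0,s}(\mathbb R^d)$ and $|\nabla^2\tau^q|\le CD^{s-2}$. Splitting at distance $D/2$ shows that all truncations of the singular integral $(-\Delta)^s\tau^q$ are bounded by $CD^{-s}$, which is locally integrable. Integrating them against $\tau^q$ gives $\tau^q\in H^s(\mathbb R^d)$. Dominated convergence gives the rest of (i).

By [8, Theorem 1], for $|x|<1$,
$$
(-\Delta)^s\tau^q(x)=\frac{4^s\Gamma(s+\frac d2)\Gamma(q+1)}{\Gamma(q+1-s)\Gamma(\frac d2)}\ {}_2F_1\big(s+\tfrac d2,\,s-q;\,\tfrac d2;\,|x|^2\big).
$$
For $q=s$ this is (ii). For $q=s+sp$, the classical asymptotics of ${}_2F_1$ at $1$ give
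$$
\lim_{|x|\nearrow1}\tau^{s(1-p)}\,{}_2F_1\big(s+\tfrac d2,-sp;\tfrac d2;|x|^2\big)=\frac{\Gamma(\frac d2)\Gamma(s-sp)}{\Gamma(s+\frac d2)\Gamma(-sp)}<0 .
$$
Hence $(-\Delta)^s\Theta_1\le C-c\tau^{s(p-1)}\le C-c\Theta_1^{p-1}$. Now (iii) follows from (2.4). ∎

The next lemma is a comparison principle in which the large values of $w$ act as a source.

**Lemma 2.4.** *Let $w,\phi\in W$ with $\phi\le t$, and let $a,S\in L^\infty(\Omega)$ with $a\ge0$ and $S\le\int_\Omega J(\cdot,y)(w(y)-t)_+\,dy$. Suppose that $z:=(\phi-w)_+$ satisfies*
$$
(w,z)_W+\int_\Omega awz\,dx\ge0,\qquad(\phi,z)_W+\int_\Omega a\phi z\,dx\le\int_\Omega Sz\,dx.
$$
*Then $\phi\le w$.*

*Proof.* Subtraction gives $(\phi-w,z)_W\le\int_\Omega Sz\,dx$. On the other hand, by (2.1),
$$
(\phi-w,z)_W=\|z\|_W^2+\int_\Omega\int_\Omega z(x)(w-\phi)_+(y)J(x,y)\,dy\,dx\ge\|z\|_W^2+\int_\Omega Sz\,dx.
$$
Hence $z=0$. ∎

## 3. A Harnack inequality for reweighted sequences

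Both the iterates and the solutions of the smoothed problems will be of the following type.

**Definition 3.1.** A *chain* is a finite or infinite sequence of nonnegative functions $w_0,w_1,\ldots\in W$, with parameters $\epsilon_0\ge\epsilon_1\ge\dots>0$, such that consecutive elements satisfy
$$
(w_{k+1},z)_W+\Lambda^{2-p}\int_\Omega a_{\epsilon_k}(w_k)\,w_{k+1}z\,dx\ge0\qquad\forall\,0\le z\in W.
$$
The *length* of a finite chain $w_0,\dots,w_l$ is $\sum_{k<l}\nu(\epsilon_k)$.

Dividing $w_k$ and $\epsilon_k$ by $\Lambda$ changes the length by a factor that is bounded above and below in terms of $\Lambda$. We therefore assume $\Lambda=1$ in all proofs of this section, and in the statements of Lemmas 3.3 and 3.4. Because of the summand $1$ in Lemma 2.1, all results also hold, with the same constants, if $\kappa$ is replaced by $\kappa+1$.

### 3.1. Common minorants

We consider a sequence of chains $(w_k^n)_k$, $n\in\mathbb N$, and a function $0\le\underline w\in L^1(\Omega)$ such that
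$$
\sup_n\|w_0^n\|_W<\infty,\qquad\eta_n:=\sup_k\|(\underline w-w_k^n)_+\|_{L^1(\Omega)}\to0.\tag{3.1}
$$

**Lemma 3.2.** *Assume (3.1) and let $t>0$. Then there is a bounded sequence $(\phi_n)$ in $W$ such that $0\le\phi_n\le w_k^n$ for all $k$, and $\phi_n\to t$ in $L^1(\{\underline w>t\})$.*

*Proof.* Choose $M_n\to\infty$ with $M_n\eta_n\le1$, and set
$$
S_n(x):=\int_\Omega\min(J(x,y),M_n)\,(\underline w(y)-t)_+\,dy.
$$
Then $S_n\in L^\infty(\Omega)$ and
$$
S_n-1\le\int_\Omega J(\cdot,y)(w_k^n(y)-t)_+\,dy\qquad\text{for all }k.\tag{3.2}
$$
At a Lebesgue point $x$ with $\underline w(x)>t$, (2.2) gives $\int_\Omega J(x,y)(\underline w(y)-t)_+dy=\infty$. Hence $S_n\to\infty$ almost everywhere on $\{\underline w>t\}$.

Put $\psi_n:=\min(w_0^n,t)$. By the direct method, the functional
$$
\frac12\|\phi\|_W^2+\frac1p\int_\Omega\phi^p\,dx-\int_\Omega(S_n-1)\phi\,dx
$$
has a minimizer $\phi_n$ on $\{\phi\in W:0\le\phi\le\psi_n\}$. Comparison with $\psi_n$ shows that
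$$
\frac12\|\phi_n\|_W^2+\int_\Omega S_n(\psi_n-\phi_n)\,dx\le\frac12\|\psi_n\|_W^2+\Big(\frac{t^p}p+t\Big)|\Omega| .
$$
So $(\phi_n)$ is bounded in $W$. Since $0\le\psi_n-\phi_n\le t$, we also get $\psi_n-\phi_n\to0$ in $L^1(\{\underline w>t\})$. By (3.1), $\psi_n\to t$ in the same space.

For $z\in W$ with $0\le z\le\phi_n$, the variation of $\phi_n$ in the direction $-z$ gives
$$
(\phi_n,z)_W+\int_{\{\phi_n>0\}}\phi_n^{p-1}z\,dx\le\int_\Omega(S_n-1)z\,dx.
$$
Suppose $\phi_n\le w_k^n$, which is true for $k=0$. Then $a_{\epsilon_k^n}(w_k^n)\phi_n\le\phi_n^{p-1}$ on $\{\phi_n>0\}$, and we may take $z=(\phi_n-w_{k+1}^n)_+$. By (3.2) and Lemma 2.4, $\phi_n\le w_{k+1}^n$. Induction finishes the proof. ∎

### 3.2. Spreading of positivity

In the next two lemmas, $w_0,\dots,w_l$ is a chain with $\Lambda=1$. We fix $M_0\ge1$ with $M_0^{p-2}\le c_1$.

**Lemma 3.3.** *There is $c_2=c_2(d,s,p)>0$ with the following property. Let $B_R$ be interior and $[w_{k+1}]_{B_R}\ge m>0$.*

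*(i) If $w_k\ge M_0R^\sigma\Theta_R$, then $w_{k+1}\ge c_2m\Theta_R$.*

*(ii) If $0<\theta\le R^\sigma$, $0<\eta<1$, and $\max(\epsilon_k,w_k)\ge\theta$ on $B_R$, then $w_{k+1}\ge c_2\eta^2mR^{-2s}\theta^{2-p}$ on $B_{(1-\eta)R}$.*

*Proof.* By (2.2), we can use Lemma 2.4 with $t=m/2$, $S=cmR^{-2s}1_{B_R}$ and $a=a_{\epsilon_k}(w_k)$. It suffices to find barriers $\phi$ that vanish outside $B_R$ and satisfy $0\le\phi\le m/2$ and $A\phi+a\phi\le S$ on $B_R$.

For (i), take $\phi=c_2m\Theta_R\le2c_2m$. Since $\sigma(p-2)=-2s$, we have $a\Theta_R\le c_1R^{-2s}\Theta_R^{p-1}$. Lemma 2.3 gives $A\phi+a\phi\le C_1c_2mR^{-2s}$.

For (ii), take $\phi=c_2\eta^2mR^{-2s}\theta^{2-p}\chi\le c_2m$, with a smooth cut-off $1_{B_{(1-\eta)R}}\le\chi\le1_{B_R}$. By (2.4), $A\chi\le C(\eta R)^{-2s}\le C\eta^{-2}\theta^{p-2}$ on $B_R$. Also $a\le\theta^{p-2}$ there, so $A\phi+a\phi\le Cc_2mR^{-2s}$.

In both cases the claim follows for small $c_2$. ∎

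Iterating (ii) gives doubly exponential growth, which is the origin of the factor $N(\epsilon)$.

**Lemma 3.4.** *There are $M_1,c_3>0$ depending only on $d,s,p$, and $C_\Omega$ depending also on $\Omega$, with the following property. Let $B_{4\rho}$ be interior, let $[w_j]_{B_\rho}\ge m$ for $k<j\le l$, and suppose*
$$
m\rho^{-2s}\epsilon_k^{1-p}\ge M_1.
$$
*Then there is an integer $1\le n\le C_\Omega N(\epsilon_k)$, determined by $\rho$ and $\epsilon_k$, such that $w_{k+n}\ge c_3m$ on $B_\rho$, provided $k+n\le l$.*

*Proof.* Put $Q:=4^{1/(1-p)}$ and
$$
\rho_j:=2\rho(1+2^{-j}),\qquad\theta_j:=\epsilon_kQ^j\exp\big((2-p)^j-1\big).
$$
Let $n-1$ be the first index with $\theta_{n-1}\ge\rho^\sigma$. Since $\rho\le\operatorname{diam}\Omega$, we have $n\le C_\Omega N(\epsilon_k)$.

We claim that $\max(\epsilon_{k+j},w_{k+j})\ge\theta_j$ on $B_{\rho_j}$ for $j\le n-1$. This is clear for $j=0$. Suppose it holds for some $j<n-1$. The means over $B_{\rho_j}$ are at least $4^{-d}m$, and $1-\rho_{j+1}/\rho_j\ge2^{-j-2}$. Lemma 3.3(ii) therefore gives, on $B_{\rho_{j+1}}$,
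$$
w_{k+j+1}\ge c\,4^{-j}m\rho^{-2s}\theta_j^{2-p}\ge cM_1\epsilon_kQ^j\exp\big((2-p)^{j+1}-(2-p)\big).
$$
This is at least $\theta_{j+1}$ if $cM_1\ge\mathrm eQ$, which proves the claim. A last application of Lemma 3.3(ii), with $R=2\rho$, $\eta=\frac12$ and $\theta=\rho^\sigma$, gives the result. ∎

**Theorem 3.5.** *There is $C_H=C_H(d,s,p)$ such that the following holds. For every admissible ball $B=B_r(x)$ there are $\epsilon_*,T_*>0$ such that each chain $w_0,\dots,w_l$ with $\epsilon_0\le\epsilon_*$ and length greater than $T_*$ satisfies*
$$
\big[\min_kw_k\big]_B\le C_H\big(\inf_Bw_l+\Lambda r^\sigma\big).
$$

*Proof.* *Step 1: choice of a centre.* Let $\hat w=\min_kw_k$, and assume $[\hat w]_B>0$. For a small $c_4=c_4(d)$ and $m:=c_4[\hat w]_B$, there is $x_0\in B$ with
$$
[\hat w]_{B_R(x_0)}\ge m\qquad\text{for all }0<R\le4r.
$$
Otherwise, Besicovitch's theorem would cover $B$ by balls in $B_{5r}(x)$ of bounded overlap on which the mean is less than $m$. This would give $[\hat w]_B\le Cc_4[\hat w]_B$, which is false for small $c_4$.

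From now on, $B_R$ and $\Theta_R$ are centred at $x_0$. We may assume $m\ge Mr^\sigma$ for a large $M=M(d,s,p)$, since otherwise the claim holds with $C_H\ge M/c_4$. Set $h_k:=r(\epsilon_k/r^\sigma)^\omega$, and choose $\epsilon_*$ so that $h_0\le r/16$. Then
$$
m\epsilon_k^{1-p}\ge Mr^sh_k^s.\tag{3.3}
$$
We say that a radius $R\le4r$ is *reached at $k$* if $w_j\ge c_2m\Theta_R$ for $k\le j\le l$. For large $M$ we have $c_2m\ge M_0R^\sigma$. Hence Lemma 3.3(i) and induction show that
$$
w_k\ge M_0R^\sigma\Theta_R\quad\Longrightarrow\quad R\text{ is reached at }k+1.\tag{3.4}
$$
We proceed in stages, as long as the indices do not exceed $l$.

*Step 2: the first stage.* Let $\rho=4h_0$. By (3.3), $m\rho^{-2s}\epsilon_0^{1-p}\ge M$. For large $M$, Lemma 3.4 gives $w_n\ge c_3m\ge M_0\rho^\sigma\Theta_\rho$ on $B_\rho$. So $4h_0$ is reached at $n+1$.

*Step 3: the later stages.* Suppose that $R\in[4h_0,3r)$ is reached at $k$, and put $h=h_k$. For $y\in\partial B_R$, the ball $B_{2h}(y)$ contains a ball of radius $h/2$ lying in $B_{R-h}$, where $\Theta_R\ge(h/R)^s$. Thus
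$$
[w_j]_{B_{2h}(y)}\ge m':=4^{-d}c_2m(h/R)^s\qquad(j\ge k).
$$
By (3.3), $m'(2h)^{-2s}\epsilon_k^{1-p}\ge cM\ge M_1$ for large $M$. Also $B_{8h}(y)\subset B_{5r}(x)$. Lemma 3.4 applies to all these balls with the same $n$, and gives
$$
w_{k+n}\ge c_3m'\qquad\text{on }B_{R+h}\setminus B_{R-h}.
$$
On this annulus $\Theta_{R+h}\le8(h/R)^s$, while on $B_{R-h}$ we have $\Theta_{R+h}\le8\Theta_R$. Consequently $w_{k+n}\ge cm\Theta_{R+h}$. For large $M$, (3.4) shows that $R+h_k$ is reached at $k+n+1$.

*Step 4: counting.* A stage starting at $k$ takes at most $(C_\Omega+1)N(\epsilon_k)$ steps. It therefore contributes at most $(C_\Omega+1)\epsilon_k^\omega=C'h_k$ to the length, with $C'$ independent of the chain. Suppose the chain ends before a radius $R\ge3r$ is reached. Then the numbers $h_k$ of all stages, including a possibly unfinished last one, add up to at most $3r+2h_0\le4r$. This is impossible if the length exceeds $T_*:=4rC'$.

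So $w_l\ge c_2m\Theta_R$ for some $R\in[3r,4r]$. Since $B\subset B_{2r}$, we obtain $w_l\ge c_2m/2$ on $B$. ∎

**Corollary 3.6.** *Let the finite chains $w_0^n,\dots,w_{l_n}^n$ satisfy (3.1). Suppose that $\epsilon_0^n\to0$ and that their lengths tend to infinity. Then, for every admissible ball $B=B_r(x)$,*
$$
[\underline w]_B\le C_H\Big(\liminf_{n\to\infty}\,\inf_Bw_{l_n}^n+\Lambda r^\sigma\Big).
$$
*If $w_{l_n}^n\to\bar w$ in $L^1(\Omega)$, the limit inferior is at most $\inf_B\bar w$.*

*Proof.* Let $\hat w_n=\min_kw_k^n$ and $t'>0$. Applying Lemma 3.2 with $t\searrow t'$ gives
$$
\liminf_n|B\cap\{\hat w_n>t'\}|\ge|B\cap\{\underline w>t'\}|.
$$
Integration in $t'$ and Fatou's lemma yield $\liminf_n[\hat w_n]_B\ge[\underline w]_B$. Now use Theorem 3.5. The last statement holds because lower bounds pass to $L^1$-limits. ∎

## 4. Necessary optimality condition

From now on we impose the hypotheses of [11, Assumption 3.1].

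**Assumption 4.1.** The functional $f:U\to\mathbb R$ is continuously Fréchet differentiable and weakly lower semicontinuous, and it has a continuous affine minorant.

### 4.1. Stationary points

We first eliminate the constraint $(u,w)\in K$.

**Lemma 4.2.** *Let $(u,w)\in K$, $\xi\in U$, $0\le a\in L^\infty(\Omega)$ and $0\le\zeta\in L^2(\Omega)$ satisfy*
$$
(\xi,v-u)_U+\beta(w,z-w)_W+\int_\Omega(aw-\zeta)(z-w)\,dx\ge0\qquad\forall(v,z)\in K.
$$
*Then $\xi u=-|\xi|w$. With $g:=\int_I|\xi|\,dt$, we have*
$$
\beta(w,z)_W+\int_\Omega awz\,dx=\int_\Omega(g+\zeta)z\,dx\qquad\forall z\in W.
$$

*Proof.* Take $z\ge0$ and $v=-\operatorname{sign}(\xi)z$. For $z=w$ we get $\int_{I\times\Omega}(|\xi|w+\xi u)\le0$. The integrand is nonnegative, so it vanishes. For general $z\ge0$, the inequality then says that $w$ minimizes
$$
\frac\beta2\|z\|_W^2+\frac12\int_\Omega az^2\,dx-\int_\Omega(g+\zeta)z\,dx
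$$
over $z\ge0$. Replacing $z$ by $z_+$ does not increase this functional, so $w$ minimizes it over $W$. ∎

Given $(\bar u,\bar w)\in K$, define $\bar\xi:=f'(\bar u)+\alpha\bar u$, $\bar g:=\int_I|\bar\xi|\,dt$, and $\bar\lambda\in W^*$ by
$$
\beta(\bar w,z)_W+\gamma\langle\bar\lambda,z\rangle=\int_\Omega\bar gz\,dx\qquad\forall z\in W.\tag{4.1}
$$

**Definition 4.3.** The pair $(\bar u,\bar w)\in K$ is *stationary* if it satisfies (1.4) and
$$
\bar\xi\bar u=-|\bar\xi|\bar w,\qquad\langle\bar\lambda,z\rangle\ge\lambda^0(z):=p\int_{\{\bar w>0\}}\bar w^{p-1}z\,dx\quad\forall\,0\le z\in W.\tag{4.2}
$$

The first relation in (4.2) implies (1.3), with $\bar\mu^1=\min(\bar\xi,0)$ and $\bar\mu^2=-\max(\bar\xi,0)$. The second implies $\lambda^0\in W^*$, because $|\lambda^0(z)|\le\langle\bar\lambda,|z|\rangle$.

### 4.2. Passing to the limit

As in [9, 11], let $G_\epsilon(w)=\int_\Omega\psi_\epsilon(w^2)\,dx$. Here $\psi_\epsilon(t)=t^{p/2}$ for $t\ge\epsilon^2$, and $\psi_\epsilon$ is continued by its tangent on $[0,\epsilon^2]$. Then $G_\epsilon'(w)z=p\int_\Omega a_\epsilon(w)wz\,dx$ for $w\ge0$. Let $\Phi_\epsilon$ be the functional in (1.1) with $G_\epsilon$ in place of $\int_\Omega w^p\,dx$. It satisfies $\Phi_0\le\Phi_\epsilon\le\Phi_0+\gamma|\Omega|\epsilon^p$.

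**Lemma 4.4.** *Every local solution $(\bar u,\bar w)$ of (1.1) is stationary, and $\bar w$ satisfies (1.5).*

*Proof.* Let $K'$ be the intersection of $K$ with a closed ball around $(\bar u,\bar w)$, chosen so that this pair minimizes $\Phi_0$ on $K'$. Put
$$
\Pi(u,w)=\tfrac12\|u-\bar u\|_U^2+\tfrac\beta2\|w-\bar w\|_{L^2(\Omega)}^2 .
$$
By the direct method, $\Phi_\epsilon+\Pi$ has a minimizer $(u_\epsilon,w_\epsilon)$ on $K'$. We have
$$
\Phi_0(\bar u,\bar w)+\Pi(u_\epsilon,w_\epsilon)\le(\Phi_0+\Pi)(u_\epsilon,w_\epsilon)\le\Phi_0(\bar u,\bar w)+\gamma|\Omega|\epsilon^p.
$$
Thus $u_\epsilon\to\bar u$ in $U$, $w_\epsilon\to\bar w$ in $L^2(\Omega)$, and the values of $\Phi_0$ converge. It follows that $\|w_\epsilon\|_W\to\|\bar w\|_W$, so $w_\epsilon\to\bar w$ in $W$.

For small $\epsilon$ the ball constraint is inactive. Set $\xi_\epsilon=f'(u_\epsilon)+\alpha u_\epsilon+u_\epsilon-\bar u$, $g_\epsilon=\int_I|\xi_\epsilon|\,dt$, and $\lambda_\epsilon=pa_\epsilon(w_\epsilon)w_\epsilon$. The first-order condition on $K$ and Lemma 4.2 give $\xi_\epsilon u_\epsilon=-|\xi_\epsilon|w_\epsilon$ and
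$$
\beta(w_\epsilon,z)_W+\int_\Omega(\beta w_\epsilon+\gamma\lambda_\epsilon)z\,dx=\int_\Omega(g_\epsilon+\beta\bar w)z\,dx\qquad\forall z\in W.\tag{4.3}
$$
Since $\xi_\epsilon\to\bar\xi$ in $U$, we obtain the first relation in (4.2), and $\lambda_\epsilon\to\bar\lambda$ in $W^*$. Along a sequence, $\lambda_\epsilon\to p\bar w^{p-1}$ almost everywhere on $\{\bar w>0\}$. Fatou's lemma gives the second relation in (4.2), and in particular "$\ge$" in (1.4). The reverse inequality follows from $\lambda_\epsilon w_\epsilon\le pw_\epsilon^p$.

By (4.3), the constant sequence $w_\epsilon,w_\epsilon,\dots$ with constant parameter $\epsilon$ is a chain for the coefficient $\kappa+1$. It has finite pieces of arbitrarily large length. Corollary 3.6 with $\underline w=\bar w$ proves (1.5). ∎

### 4.3. Regularity of the multiplier

The Harnack inequality prevents $\bar\lambda$ from concentrating on the boundary of the support of $\bar w$.

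**Lemma 4.5.** *Let $(\bar u,\bar w)$ be stationary, and let $\bar w$ satisfy (1.5). Then $\{\bar w>0\}$ is open up to a null set. The function*
$$
\ell(x):=\begin{cases}p\,\bar w(x)^{p-1}&\text{if }\bar w(x)>0,\\[1mm]\dfrac1\gamma\Big(\bar g(x)+\beta\displaystyle\int_\Omega J(x,y)\bar w(y)\,dy\Big)&\text{if }\bar w(x)=0\end{cases}\tag{4.4}
$$
*satisfies $\gamma\|\ell\|_{L^1(\Omega)}\le\|\bar g\|_{L^1(\Omega)}$, and $\langle\bar\lambda,z\rangle=\int_\Omega\ell z\,dx$ for all $z\in C_c^\infty(\Omega)$.*

*Proof.* Let $P$ be the open set of points near which $\bar w$ has a positive lower bound, and let $Z=\Omega\setminus P$. By (1.5),
$$
[\bar w]_{B_r(x)}\le C_H\Lambda r^\sigma\qquad\text{if }x\in Z\text{ and }B_r(x)\text{ is admissible}.\tag{4.5}
$$
Hence $\bar w=0$ almost everywhere on $Z$. Write $F(x)=\int_\Omega J(x,y)\bar w(y)\,dy$ for $x\in Z$.

*Step 1: integrability.* For $z=\min(M\bar w,1)$, all integrands in $(\bar w,z)_W$ are nonnegative. Keeping only the pairs with one point in $Z$ gives
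$$
(\bar w,z)_W\ge\int_Z\int_\Omega J(x,y)\bar w(y)z(y)\,dy\,dx.
$$
Insert $z$ in (4.1), use (4.2), and let $M\to\infty$. We obtain $\beta\int_ZF+\gamma p\int_P\bar w^{p-1}\le\int_P\bar g$. Adding $\int_Z\bar g$ gives the bound on $\ell$.

*Step 2: the set $P$.* Being nonnegative, $\bar\lambda$ is a Radon measure on $\Omega$. The nonnegative functional $\bar\lambda-\lambda^0$ vanishes at $\bar w$, and hence at every $z$ with $0\le z\le M\bar w$ for some $M$. This includes all nonnegative $z\in C_c^\infty(P)$. So $\bar\lambda=\ell\,dx$ on $P$.

*Step 3: absolute continuity on $Z$.* Let $Z'\subset Z$ be compact with $|Z'|=0$. In this step, constants may depend on $Z'$, $\bar w$ and the data. For $x\in Z'$ and small $r$, put $B_r=B_r(x)$ and
$$
Q:=\int_\Omega\bar w(y)(r+|x-y|)^{-d-2s}\,dy.
$$
Summing (4.5) over dyadic annuli, and using $\sigma<2s$, gives $Q\le Cr^{\sigma-2s}=Cr^{\sigma(p-1)}$. By (2.2) and (2.3), a standard cut-off $1_{B_r}\le\chi\le1_{B_{2r}}$ satisfies $-A\chi\le Cr^d(r+|x-\cdot|)^{-d-2s}$. Testing (4.1) with $\chi$ yields
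$$
\gamma\bar\lambda(B_r)\le\int_{B_{2r}}\bar g\,dy+Cr^dQ.
$$

By (4.5), $\bar w\le2C_H\Lambda r^\sigma$ on at least half of $B_r$. At such points of $P$ we have $\ell\ge cr^{\sigma(p-1)}\ge cQ$. On $Z\cap B_r$ we have $F\ge cQ-C$, by Lemma 2.1. Thus $1+\ell\ge cQ$ on half of $B_r$, and
$$
\bar\lambda(B_r(x))\le C\int_{B_{2r}(x)}(1+\ell+\bar g)\,dy.
$$
Sum this over a maximal $r$-separated subset of $Z'$. The doubled balls have bounded overlap, so $\bar\lambda(Z')$ is bounded by a multiple of the integral of $1+\ell+\bar g$ over the $2r$-neighbourhood of $Z'$. Letting $r\to0$ gives $\bar\lambda(Z')=0$. By inner regularity and Step 2, $\bar\lambda$ is absolutely continuous.

*Step 4: the density on $Z$.* For almost every $x\in Z$ we have $F(x)<\infty$, and hence $\int_\Omega J_0(x,y)\bar w(y)\,dy<\infty$. Let $z_r=\varrho_r(\cdot-x)$. Then $|(-\Delta)^sz_r|\le CJ_0(x,\cdot)$, and $(-\Delta)^sz_r\to-J_0(x,\cdot)$ pointwise away from $x$. Apply dominated convergence to the first term of (2.3), and Lebesgue's differentiation theorem to the other two. For almost every $x\in Z$ we get
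$$
(\bar w,z_r)_W\to-\int_\Omega J_0(x,y)\bar w(y)\,dy+\int_\Omega E(x,y)\bar w(y)\,dy=-F(x).
$$
By (4.1), $\langle\bar\lambda,z_r\rangle\to\ell(x)$, which identifies the density. ∎

Lemmas 4.4 and 4.5 together give the optimality condition.

**Theorem 4.6.** *Let $(\bar u,\bar w)$ be a local solution of (1.1). Then (1.3)–(1.4) hold, and $\bar w$ satisfies (1.5). The set $\{\bar w>0\}$ is open up to a null set. The multiplier $\bar\lambda$ is the integrable function (4.4), and $\gamma\|\bar\lambda\|_{L^1(\Omega)}\le\|\bar g\|_{L^1(\Omega)}$.*

This condition is strictly stronger than (1.3)–(1.4). Let $B_{2r}$ be admissible and $f(u)=-S\int_{I\times\Omega}u$ with $S>0$. Minimize $\Phi_0$ over the pairs in $K$ with $w=0$ outside $B_r$. Optimality in $u$ gives $\bar\xi\bar u=-|\bar\xi|\bar w$, and hence (1.3). Differentiating $t\mapsto\Phi_0(t\bar u,t\bar w)$ at $t=1$ gives (1.4).

Comparison with multiples of a fixed bump function shows that the minimal value is at most $-cS^2$ for large $S$. Since $\Phi_0(u,w)\ge-ST\int_\Omega w$, we get $\int_\Omega\bar w\ge cS/T$. So (1.5) fails on $B_{2r}$ for large $S$.

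## 5. Iterative scheme

We analyse the scheme of [11] under the following additional hypothesis.

**Assumption 5.1.** The derivative $f'$ is Lipschitz continuous on bounded sets, and $u_n\rightharpoonup u$ in $U$ implies $\liminf_n(f'(u_n),u_n-u)_U\ge0$.

The second property holds if $f'$ is completely continuous, as assumed in [11]. It also holds for convex $f$, such as $f(u)=\frac12\|u-u_d\|_U^2$, and it is preserved under sums.

**Algorithm 1** ([11]). Fix $b>1$, $L>0$, $(u_0,w_0)\in K$, and positive numbers $\epsilon_k\searrow0$. Given $(u_k,w_k)$, write $a_k:=a_{\epsilon_k}(w_k)$. The next iterate $(u_{k+1},w_{k+1})$ minimizes
$$
(f'(u_k),u)_U+\frac\alpha2\|u\|_U^2+\frac{L_k}2\|u-u_k\|_U^2+\frac\beta2\|w\|_W^2+\frac{\gamma p}2\int_\Omega a_kw^2\,dx
$$
over $K$. Here $L_k$ is the first of the numbers $L,Lb,Lb^2,\dots$ for which
$$
f(u_{k+1})\le f(u_k)+(f'(u_k),u_{k+1}-u_k)_U+L_k\|u_{k+1}-u_k\|_U^2 .
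$$

We quote the descent properties of the method. Their proofs do not use complete continuity.

**Lemma 5.2** ([11, Lemmas 5.3–5.5]). *The algorithm is well defined, the sequences $(u_k)$, $(w_k)$, $(L_k)$ are bounded, and*
$$
\sum_k\Big(\|u_{k+1}-u_k\|_U^2+\|w_{k+1}-w_k\|_W^2+\int_\Omega a_k(w_{k+1}-w_k)^2\,dx\Big)<\infty.
$$

Put $\xi_k=f'(u_k)+\alpha u_{k+1}+L_k(u_{k+1}-u_k)$, $g_k=\int_I|\xi_k|\,dt$, and $\lambda_k=pa_kw_{k+1}$. Lemma 4.2 gives
$$
\xi_ku_{k+1}=-|\xi_k|w_{k+1},\qquad\beta(w_{k+1},z)_W+\gamma\int_\Omega\lambda_kz\,dx=\int_\Omega g_kz\,dx\quad\forall z\in W.\tag{5.1}
$$
Since $g_k\ge0$, the sequence $(w_k)$ is a chain. In the next three lemmas we consider a subsequence with
$$
(u_{k_n},w_{k_n})\rightharpoonup(\bar u,\bar w)\quad\text{in }U\times W,
$$
and limits in $k$ are taken along it. The limit belongs to $K$.

**Lemma 5.3.** *We have $u_{k_n}\to\bar u$ in $U$, $g_{k_n}\to\bar g$ in $L^2(\Omega)$, and $\lambda_{k_n}\rightharpoonup\bar\lambda$ in $W^*$. Moreover, (4.2) holds.*

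*Proof.* By Lemma 5.2, $(\xi_k)$ is bounded and $w_{k+1}\to\bar w$ in $L^2(\Omega)$. From (5.1) and $|\bar u|\le\bar w$ we get
$$
(\xi_k,u_{k+1}-\bar u)_U\le\int_\Omega g_k(\bar w-w_{k+1})\,dx\to0.
$$
As $u_{k+1}-u_k\to0$, it follows that $\limsup(f'(u_k)+\alpha u_k,u_k-\bar u)_U\le0$. Assumption 5.1 now gives $u_k\to\bar u$, and so $\xi_k\to\bar\xi$. Passing to the limit in (5.1) proves the other convergences and the first relation in (4.2). Along a further subsequence, $w_k$ and $w_{k+1}$ converge almost everywhere. Then $\lambda_k\to p\bar w^{p-1}$ on $\{\bar w>0\}$, and Fatou's lemma gives the second relation. ∎

This lemma contains the conclusion of [11, Theorem 5.13]. To obtain equality in (1.4), we introduce the convex cone
$$
\mathcal M:=\{z\in W:\ 0\le z\le Mw_{k_n}\text{ for some }M\text{ and all large }n\}.
$$
Its closure $\overline{\mathcal M}$ in $W$ is weakly closed.

**Lemma 5.4.** *If $\bar w\in\overline{\mathcal M}$, then $(\bar u,\bar w)$ is stationary and $w_{k_n}\to\bar w$ in $W$.*

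*Proof.* By the usual subsequence argument, we may assume that $w_k$ and $w_{k+1}$ converge almost everywhere. Let $z\in\mathcal M$. Then $z=0$ on $\{\bar w=0\}$, and
$$
0\le\lambda_kz\le Mp\,a_kw_{k+1}w_k\le Mp\Big(\frac32w_k^p+\frac12a_k(w_{k+1}-w_k)^2\Big).
$$
The right-hand side converges in $L^1(\Omega)$ by Lemma 5.2. Vitali's theorem gives $\langle\bar\lambda,z\rangle=\lambda^0(z)$. By continuity this extends to $z=\bar w$, which is (1.4).

Now test (5.1) with $w_{k+1}$. Fatou's lemma, (1.4) and (4.1) give
$$
\limsup\beta\|w_{k+1}\|_W^2\le\int_\Omega\bar g\bar w\,dx-\gamma p\int_\Omega\bar w^p\,dx=\beta\|\bar w\|_W^2.
$$
So $w_{k+1}$, and with it $w_k$, converges strongly. ∎

**Lemma 5.5.** *Suppose there are indices $j_n<k_n$ with $j_n\to\infty$ and*
$$
\sum_{j_n\le k<k_n}\nu(\epsilon_k)\to\infty,\qquad\max_{j_n\le k\le k_n}\|w_k-w_{k_n}\|_{L^1(\Omega)}\to0.\tag{5.2}
$$
*Then $w_{k_n}\to\bar w$ in $W$, and $(\bar u,\bar w)$ satisfies all conclusions of Theorem 4.6.*

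*Proof.* Apply Corollary 3.6 to the chains $w_{j_n},\dots,w_{k_n}$ with $\underline w=\bar w$. For admissible $B=B_r(x)$ we get
$$
[\bar w]_B\le C_H\big(\liminf_n\,\inf_Bw_{k_n}+\Lambda r^\sigma\big).\tag{5.3}
$$
In particular, (1.5) holds. By Lemmas 5.4 and 4.5, it remains to show $\bar w\in\overline{\mathcal M}$.

Let $y\in W$ have compact support, with $0\le y\le\bar w$. For $t>0$ and small $r$, put $z=(y*\varrho_r-t)_+$. At each point $x$ of the compact set $\{y*\varrho_r\ge t\}$ we have $[\bar w]_{B_r(x)}\ge ct$. If $r$ is small enough, these balls are admissible, and (5.3) gives $\liminf_n\inf_{B_r(x)}w_{k_n}>0$. Finitely many of them cover the support of the bounded function $z$. Hence $z\in\mathcal M$.

Taking weak limits as $r\to0$ and then $t\to0$ gives $y\in\overline{\mathcal M}$. Finally, choose $\varphi_i\in C_c^\infty(\Omega)$ with $\varphi_i\to\bar w$ in $W$. The functions $y_i=\min(\bar w,(\varphi_i)_+)$ are of the type just considered and converge weakly to $\bar w$. ∎

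We can now state the convergence result.

**Theorem 5.6.** *Let $(u_k,w_k)$ be generated by Algorithm 1 under Assumptions 4.1 and 5.1.*

*(i) If $(w_k)$ converges weakly in $W$, it converges strongly. Every weak limit point of $(u_k,w_k)$ is then a strong limit point and satisfies (1.3) and (1.4).*

*(ii) If in addition $\sum_k\nu(\epsilon_k)=\infty$, every limit point satisfies all conclusions of Theorem 4.6.*

*The next two statements need no convergence assumption.*

*(iii) If $\sum_k\nu(\epsilon_k)^2=\infty$, there is a strong limit point that satisfies all conclusions of Theorem 4.6.*

*(iv) If $\inf_{k\ge1}\sqrt k\,\nu(\epsilon_k)>0$, there is a set $\mathcal N\subset\mathbb N$ of asymptotic density one such that $(u_k,w_k)_{k\in\mathcal N}$ is relatively compact in $U\times W$, and all its limit points satisfy the conclusions of Theorem 4.6.*

*Proof.* (i) Let $w_k\rightharpoonup\bar w$, and take any subsequence along which $u_k$ converges weakly. The infinite chains $(w_k)_{k\ge n}$ satisfy (3.1) with $\underline w=\bar w$. For $t>0$, the functions $\phi_n$ of Lemma 3.2 lie below all $w_k$ with $k\ge n$. Therefore
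$$
z_n:=\min\big((\bar w-t)_+,\,t^{-2}\phi_n\big)\in\mathcal M.
$$
The sequence $(z_n)$ is bounded in $W$ and converges in $L^1(\Omega)$ to $\min((\bar w-t)_+,1/t)$. This function thus belongs to $\overline{\mathcal M}$. Letting $t\to0$ gives $\bar w\in\overline{\mathcal M}$. Now apply Lemmas 5.3 and 5.4.

(ii) For any subsequence $(k_n)$, condition (5.2) holds if $j_n\to\infty$ slowly enough. Apply Lemma 5.5.

(iii) Write $\nu_k=\nu(\epsilon_k)$ and $d_k=\|w_{k+1}-w_k\|_W$. Fix $m\in\mathbb N$. Starting at an index beyond $m$ at which $\nu_k\le1$, divide the indices into consecutive blocks $I_i$ with $m\le\sum_{I_i}\nu_k\le m+1$. By monotonicity,
$$
\sum_{k\in I_{i+1}}\nu_k^2\le\frac{(m+1)^2}{|I_i|},
$$
so $\sum_i|I_i|^{-1}=\infty$. If $\sum_{I_i}d_k\ge1/m$ held for all $i$, the Cauchy–Schwarz inequality would give $\sum_kd_k^2\ge m^{-2}\sum_i|I_i|^{-1}=\infty$. This contradicts Lemma 5.2. So for each $m$ there is a block with $\sum\nu_k\ge m$ and $\sum d_k<1/m$. These blocks provide (5.2). Pass to a weakly convergent subsequence and apply Lemmas 5.3 and 5.5.

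(iv) Choose integers $1\le m_i\le2^{i-1}$ with $m_i\to\infty$ and $m_i^4\sum_{k\ge4^i/2}d_k^2\to0$. To an index $l\in[4^i,4^{i+1})$ assign the window $l-m_i2^i\le k<l$. On this window $\sum\nu_k\ge cm_i$. Let $l\in\mathcal N$ if $\sum d_k\le1/m_i$ on its window. Then every subsequence in $\mathcal N$ satisfies (5.2), and Lemmas 5.3 and 5.5 apply.

If $l\notin\mathcal N$, then $\sum d_k^2\ge m_i^{-3}2^{-i}$ on its window. For fixed $i$, each $k$ lies in at most $m_i2^i$ windows. So the number of such $l\in[4^i,4^{i+1})$ is at most
$$
4^im_i^4\sum_{k\ge4^i/2}d_k^2=o(4^i).
$$
Hence $\mathcal N$ has density one. ∎

## 6. Sharpness of the smoothing rate

We now construct problems for which the support of the iterates cannot spread faster than in Section 3. The data $\Omega,W,T,p,\alpha,\beta,L,b$ are arbitrary. For parameters $S,\Lambda\ge1$, set
$$
\gamma=\frac{\beta\Lambda^{2-p}}p,\qquad f(u)=-\frac{\beta\Lambda S}T\int_{I\times\Omega}u.
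$$
Since $f$ is linear, $L_k=L$. In this construction we divide $u_k,w_k,\xi_k,\epsilon_k$ by $\Lambda$ and keep the same symbols. Then (5.1) becomes
$$
(w_{k+1},z)_W+\int_\Omega a_{\epsilon_k}(w_k)w_{k+1}z\,dx=\int_\Omega\hat g_kz\,dx,\qquad\hat g_k=\frac1\beta\int_I|\xi_k|\,dt,\tag{6.1}
$$
with $\xi_k=-\beta S/T+(\alpha+L)u_{k+1}-Lu_k$. Using $\xi_ku_{k+1}\le0$ for the upper bound, we find
$$
\beta S/T-(\alpha+L)w_{k+1}-Lw_k\le|\xi_k|\le\beta S/T+Lw_k.
$$
With $c_*:=\beta/(2T(\alpha+2L))$ this gives
$$
\hat g_k\le2S\ \text{ if }w_k\le c_*S,\qquad\hat g_k\ge S/2\ \text{ if }w_k,w_{k+1}\le c_*S.\tag{6.2}
$$

All balls below are centred at a point of $\Omega$, which we take as the origin. By Lemma 2.3, there is $c_5=c_5(d,s)$ such that
$$
\Psi_R:=4Sc_5(R^2-|x|^2)_+^s
$$
satisfies $(-\Delta)^s\Psi_R=4S$ on $B_R$. Put $m_r:=5c_5(2r)^{2s}$. We fix $r$, independently of $S$ and $\Lambda$, so small that $B_{3r}$ is admissible, $m_r\le c_*$, and $C_0\delta^{-2s}m_r\le1$ on $B_{2r}$.

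**Lemma 6.1.** *For each $S$ there are $M_2\ge1$ and $\epsilon^*>0$, independent of $\Lambda$ and $(\epsilon_k)$, with the following property. Let $\epsilon_k\le\epsilon\le\epsilon^*$, $h=M_2\epsilon^\omega$, $n=\lceil N(\epsilon)\rceil$, and $r\le R\le2r-4h$. Suppose $w_k\le c_*S$ on $\Omega$ and $w_k\le\epsilon$ outside $B_R$. Then, for $1\le j\le n$,*
$$
w_{k+j}\le c_*S\ \text{ on }\Omega,\qquad w_{k+j}\le\epsilon/2\ \text{ outside }B_{R+4h}.
$$

*Proof.* Constants $C$ may depend on $r$ and $S$. Put
$$
\eta=h/n,\quad R_j=R+2j\eta,\quad D_j=B_{R+3h+j\eta},\quad\theta_0=\epsilon,\quad\theta_{j+1}=n\epsilon^{p-1}\theta_j^{2-p}.
$$
The $\theta_j$ increase, and $\theta_j\le\epsilon\,n^{2^j-1}$ by induction. Since $2^n\le2(\log(\mathrm e^{\mathrm e}+1/\epsilon))^{\log2}$ and $\log2<1$, we have $\theta_n=\epsilon^{1-o(1)}$. In particular,
$$
n^2\theta_n\epsilon^{p-1}\to0\qquad\text{as }\epsilon\to0.\tag{6.3}
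$$

We prove by induction on $j\le n$ that
$$
w_{k+j}\le c_*S\ \text{ on }\Omega,\qquad w_{k+j}\le\theta_j\ \text{ outside }B_{R_j},\qquad w_{k+j}\le\epsilon\ \text{ outside }D_j.\tag{6.4}
$$
The case $j=0$ is the hypothesis. Assume (6.4) for some $j<n$. With a standard cut-off $1_{D_j}\le\chi\le1_{D_{j+1}}$, set
$$
Y=\Psi_{R_j+\eta}*\varrho_\eta,\qquad V_0=Y+(\theta_{j+1}-\epsilon/2)\chi,\qquad V=V_0+\epsilon/2.
$$
The function $Y$ vanishes outside $B_{R_{j+1}}$, and $V_0\in C_c^\infty(\Omega)$ vanishes outside $B_{2r}$. For small $\epsilon^*$ we have $V\le m_rS\le c_*S$. Hence (2.3) and the choice of $r$ give $AV_0\ge(-\Delta)^sV_0-S$.

By Lemma 2.3, $(-\Delta)^sY$ equals $4S$ on $B_{R_j}$. It is at least $-C\eta^{-s}$ everywhere, and at least $-Ch^{-s}$ outside $D_0$. Moreover, $(-\Delta)^s\chi\ge-C\eta^{-2s}$ everywhere, and $(-\Delta)^s\chi\ge0$ on $D_j$, where $\chi$ is maximal. Choose $M_2$ so that $CM_2^{-s}\le\frac14$, that is, $Ch^{-s}\le\frac14\epsilon^{p-1}$. With $a=a_{\epsilon_{k+j}}(w_{k+j})$ there are three cases.

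1. On $B_{R_j}$ we have $AV_0+aV\ge3S$.
2. On $D_j\setminus B_{R_j}$ we have $aV\ge\theta_j^{p-2}\theta_{j+1}=n\epsilon^{p-1}$. Hence $AV_0+aV\ge\frac34n\epsilon^{p-1}-S$.
3. Outside $D_j$ we have $aV\ge\frac12\epsilon^{p-1}$. Hence $AV_0+aV\ge\big(\frac14-Cn^2\theta_n\epsilon^{p-1}\big)\epsilon^{p-1}-S$.

By (6.2) and (6.3), $AV_0+aV\ge2S\ge\hat g_{k+j}$ on $\Omega$ if $\epsilon^*$ is small. Testing (6.1) with $z=(w_{k+j+1}-V_0-\epsilon/2)_+$ gives
$$
\|z\|_W^2\le(w_{k+j+1}-V_0,z)_W\le-\int_\Omega az^2\,dx\le0.
$$
So $w_{k+j+1}\le V$. This proves (6.4) for $j+1$. It also gives the bound $\epsilon/2$ outside $D_{j+1}\subset B_{R+4h}$. ∎

For a run of Algorithm 1, let $\underline w$ be the essential infimum of the weak limit points of $(w_k)$. This is the largest function, up to null sets, that lies below each of them. If $(w_k)$ converges, $\underline w$ is its limit.

**Theorem 6.2.** *Fix $\Omega,W,T,p,\alpha,\beta,L,b$ and a sequence $\epsilon_k\searrow0$. The following statements are equivalent.*

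*(a) $\sum_k\nu(\epsilon_k)=\infty$.*

*(b) For every $\gamma>0$, every $f$ satisfying Assumptions 4.1 and 5.1, and every $(u_0,w_0)\in K$, the function $\underline w$ satisfies (1.5).*

*If (a) fails, there are $\gamma$, a linear $f$ and a starting point such that no weak limit point of the iterates satisfies (1.5). In particular, none of them is a local solution.*

*Proof.* Assume (a). Compactness gives $\|(\underline w-w_k)_+\|_{L^1(\Omega)}\to0$. Let $w_{k_n}\rightharpoonup\bar w$ be any weakly convergent subsequence. Choose $j_n\to\infty$ so slowly that the lengths of the chains $w_{j_n},\dots,w_{k_n}$ tend to infinity. By Corollary 3.6,
$$
\bar w\ge C_H^{-1}[\underline w]_B-\Lambda r^\sigma\qquad\text{on every admissible }B=B_r(x).
$$
The right-hand side does not depend on $\bar w$. It is therefore a lower bound for $\underline w$ on $B$, which proves (b).

Now suppose that (a) fails, and use the construction above.

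*Choice of $S$ and the starting point.* Let $t:=S\min\big(c_*/2,\,r^{2s}/(2C_1)\big)$. Fix $S$ so large that
$$
t\ge M_0r^\sigma,\qquad t\,[\Theta_r]_{B_{3r}}>C_H(3r)^\sigma.\tag{6.5}
$$
In the scaled variables, start from $u_0=0$ and $w_0=t\Theta_r\le c_*S$. Since $\nu(\epsilon/\Lambda)\le\Lambda^{-\omega}\nu(\epsilon)$, we can make the scaled quantities $\epsilon_0$ and $\sum_k\nu(\epsilon_k)$ as small as we like by increasing $\Lambda$.

*Upper bound.* Define $k_0=0$, $\hat\epsilon_0=\epsilon_0$, and
$$
k_{i+1}=k_i+\lceil N(\hat\epsilon_i)\rceil,\qquad\hat\epsilon_{i+1}=\max(\epsilon_{k_{i+1}},\hat\epsilon_i/2).
$$
We have $N(\hat\epsilon_{i+1})\le2N(\hat\epsilon_i)\le2(k_{i+1}-k_i)$. Distinguishing the two cases in the maximum, and using the monotonicity of $\nu$, we get
$$
\hat\epsilon_{i+1}^{\,\omega}\le2^{-\omega}\hat\epsilon_i^{\,\omega}+2\sum_{k_i\le k<k_{i+1}}\nu(\epsilon_k).
$$
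Summation gives
$$
(1-2^{-\omega})\sum_i\hat\epsilon_i^{\,\omega}\le\epsilon_0^\omega+2\sum_k\nu(\epsilon_k).
$$
Fix $\Lambda$ so large that $\epsilon_0\le\epsilon^*$ and $4M_2\sum_i\hat\epsilon_i^{\,\omega}\le r$. Then Lemma 6.1 applies successively with
$$
k=k_i,\qquad\epsilon=\hat\epsilon_i,\qquad R=r+4M_2\sum_{j<i}\hat\epsilon_j^{\,\omega}.
$$
It shows that $w_k\le c_*S$ for all $k$, and that $w_k\to0$ uniformly outside $B_{2r}$.

*Lower bound.* By (6.2), $\hat g_k\ge S/2$ for all $k$. Let $\phi=t\Theta_r$, and suppose $w_k\ge\phi$, which holds for $k=0$. Lemma 2.3(iii) and (6.5) give
$$
A\phi+a_{\epsilon_k}(w_k)\phi\le C_1tr^{-2s}\le S/2\qquad\text{on }B_r.
$$
Testing (6.1) with $(\phi-w_{k+1})_+$ yields $w_{k+1}\ge\phi$.

Thus every weak limit point of $(w_k)$, and also $\underline w$, is at least $t\Theta_r$ and vanishes outside $B_{2r}$. By (6.5), each of these functions violates (1.5) on $B_{3r}$ once the scaling is undone. So (b) fails, and by Theorem 4.6 no limit point is a local solution. ∎
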